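# A Short Proof of a Foster-Lyapunov Type Criterion for Monotone Markov Chains with a Least State, with an Application to Slotted Aloha

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the positive recurrence criterion of Kompalli and Mazumdar (arXiv:0906.0958, Theorem 2.1). The criterion concerns irreducible, order-preserving Markov chains on a countable partially ordered set with a least state, and it uses several Lyapunov functions with non-increasing drifts. Our proof replaces the analysis of multi-step drifts by one Chapman-Kolmogorov inequality. It also shows that the drifts need not be monotone if the exceptional sets in the drift conditions are lower sets. This lets us recover their linear stability condition for slotted Aloha, on the states reachable from the empty system, without a dominant system. An example shows that the least state, which the original proof also uses, cannot be omitted.

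## 1 Introduction

Foster's criterion [1] proves positive recurrence from one nonnegative function whose drift is uniformly negative outside a finite set. In a system of interacting queues it is often easier to find one function for each queue, with negative drift while that queue is busy. Each function then shows that its queue is empty a positive fraction of the time. The difficulty is to show that all the queues are short *at the same time*.

In 1980, Rosberg [2] overcame this difficulty for chains on $\mathbb{Z}_+^J$ by assuming that the normalized multi-step drifts are *uniformly upper bounded* (UUB). In 2009, Kompalli and Mazumdar [3] passed to countable partially ordered state spaces and replaced UUB by monotonicity of the dynamics and of the one-step drifts. Their proof has two stages. The first derives UUB by comparison with the chain started at the least state. The second follows Rosberg: it averages the slack in the UUB bound along a sampled chain and applies Markov's inequality. In 2010, the same authors [4] used this second stage again for multiclass networks. These are the closest arguments known to us. Our account of [2] follows [3, 4], and we have not consulted the later journal article [5].

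The proof given here needs neither stage. We start the chain at the least state and follow the probability $a(n)$ that it is in a given lower set at time $n$. If $\mathcal{A}$ contains every state from which that set can be reached in $k$ steps, then at *every* time the chain is in $\mathcal{A}$ with probability at least $\lim_n a(n)/a(k)$. The Lyapunov function serves only to show that the limit is positive. The ratio then tends to one as $k\to\infty$, and a union bound finishes the proof.

Several ingredients are borrowed. The comparison with the least state appears in [3, Lemma 2.5] and [4, Lemma 3.1]. Monotonicity in time of a system started empty goes back at least to Loynes [6]; see also [7, Proposition 1]. Summing a one-step drift inequality is Foster's device, and the final union bound is also how the proof in [3] ends. Our contribution is the ratio bound that connects these steps directly.

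Section 2 states and proves the criterion, and shows that the least state is needed. Section 3 applies it to slotted Aloha, and Section 4 concludes.

## 2 The Foster-Lyapunov Type Criterion for Positive Recurrence

Let $\{X^n, n\ge 0\}$ be an irreducible Markov chain on a countable set $\mathcal{X}$. Write $p^k_{xy}$ for its $k$-step transition probabilities, and put $p^k_{x\mathcal{B}}=\sum_{y\in\mathcal{B}}p^k_{xy}$. The drift of a function $V:\mathcal{X}\to[0,\infty)$ is $\Delta V(x)=\sum_y p^1_{xy}V(y)-V(x)$. The chain is generated by a recursion

$$X^{n+1}=f(X^n,\Lambda^n),\qquad n\ge 0. \tag{1}$$

By this we mean that, for each $x$, running (1) from $x$ with the inputs $\{\Lambda^n\}$ produces the chain started at $x$. The usual case is that of i.i.d. inputs.

The set $\mathcal{X}$ carries a partial order $\preceq$. We use the following terms.

(i) The map $f$ is *order-preserving* if $x\preceq y$ implies $f(x,\Lambda)\preceq f(y,\Lambda)$ for every input value $\Lambda$.

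(ii) A set $\mathcal{L}$ is a *lower set* if $x\preceq y$ and $y\in\mathcal{L}$ imply $x\in\mathcal{L}$.

(iii) A state $x^*$ is *least* if $x^*\preceq x$ for all $x$.

In [3] the least state is called the minimal element. It is introduced before the theorem and used in the proof, although its existence is not listed among the numbered assumptions. We state it explicitly because the theorem is false without it (Section 2.3).

**Theorem 2.1 (Kompalli and Mazumdar [3])** *Let the chain (1) be irreducible, let $\mathcal{X}$ have a least state $x^*$, and let $J\ge 1$ be an integer. Suppose that the following hold.*

**Assumption 2.1** *For $1\le j\le J$ there are a set $\mathcal{X}_j\subseteq\mathcal{X}$, a function $V_j:\mathcal{X}\to[0,\infty)$, and constants $\epsilon_j>0$, $\eta_j\ge 0$ such that*

$$\Delta V_j\le\eta_j\ \text{ on }\mathcal{X},\qquad \Delta V_j\le-\epsilon_j\ \text{ on }\mathcal{X}_j^c .$$

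**Assumption 2.2** *For every $k\ge 1$ there are sets $\mathcal{A}_{1,k},\dots,\mathcal{A}_{J,k}\subseteq\mathcal{X}$ such that*

(i) *$p^l_{x\mathcal{X}_j}=0$ whenever $x\notin\mathcal{A}_{j,k}$ and $0\le l\le k-1$;*

(ii) *$\bigcap_j\mathcal{A}_{j,k}$ is finite.*

**Assumption 2.3** *The map $f$ is order-preserving, and each $\Delta V_j$ is non-increasing with respect to $\preceq$.*

*Then the chain is positive recurrent.* ∎

The proof uses one lemma, proved next, and one textbook fact [8, Chapter XV]: if an irreducible chain on a countable set is not positive recurrent, then $p^n_{xy}\to 0$ as $n\to\infty$ for all states $x,y$.

### 2.1 An Inequality for Lower Sets

**Lemma 2.1** *Let $f$ be order-preserving, let $x^*$ be the least state, and let $\mathcal{L}$ be a lower set. Put $a(n)=p^n_{x^*\mathcal{L}}$. If $k\ge0$ and $\mathcal{A}\subseteq\mathcal{X}$ satisfy $p^k_{x\mathcal{L}}=0$ for all $x\notin\mathcal{A}$, then*

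$$a(n+k)\le a(k)\,p^n_{x^*\mathcal{A}}\qquad\text{for all } n\ge 0. \tag{2}$$

*In particular, the sequence $a(n)$ is non-increasing.*

*Proof:* Run (1) from $x^*$ and from $x$ with the same inputs. The first trajectory stays below the second, so it is in $\mathcal{L}$ whenever the second is. Hence $p^k_{x\mathcal{L}}\le a(k)$ for every $x$, and

$$a(n+k)=\sum_{x\in\mathcal{A}}p^n_{x^*x}\,p^k_{x\mathcal{L}}\le a(k)\,p^n_{x^*\mathcal{A}}.$$

Taking $\mathcal{A}=\mathcal{X}$ gives the last assertion. ∎

### 2.2 Proof of Theorem 2.1

*Proof:* Replace $\mathcal{X}_j$ by its subset $\{x:\Delta V_j(x)>-\epsilon_j\}$. Assumptions 2.1 and 2.2 still hold, and $\mathcal{X}_j$ is now a lower set because $\Delta V_j$ is non-increasing.

Start the chain at $x^*$. By Lemma 2.1, $a_j(n)=p^n_{x^*\mathcal{X}_j}$ decreases to a limit $\alpha_j$. Assumption 2.1 gives $\Delta V_j(x)\le-\epsilon_j+(\eta_j+\epsilon_j)\mathbb{I}\{x\in\mathcal{X}_j\}$, so by induction on $n$,

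$$0\le \mathsf{E}\,V_j(X^n)\le V_j(x^*)-n\epsilon_j+(\eta_j+\epsilon_j)\sum_{l=0}^{n-1}a_j(l).$$

Dividing by $n$ and letting $n\to\infty$ yields $\alpha_j\ge\epsilon_j/(\eta_j+\epsilon_j)>0$.

Therefore $\alpha_j/a_j(k)\to1$ as $k\to\infty$. Fix $k$ such that $\alpha_j/a_j(k)\ge 1-\frac1{2J}$ for all $j$. By Assumption 2.2(i), Lemma 2.1 applies with $\mathcal{L}=\mathcal{X}_j$ and $\mathcal{A}=\mathcal{A}_{j,k+1}$, and gives

$$p^n_{x^*\mathcal{A}_{j,k+1}}\ \ge\ \frac{a_j(n+k)}{a_j(k)}\ \ge\ \frac{\alpha_j}{a_j(k)}\ \ge\ 1-\frac1{2J}\qquad\text{for all } n\ge0 .$$

By the union bound, the finite set $\mathcal{F}=\bigcap_j\mathcal{A}_{j,k+1}$ satisfies $p^n_{x^*\mathcal{F}}\ge\frac12$ for all $n$. So $p^n_{x^*y}\not\to0$ for some $y\in\mathcal{F}$, and the chain is positive recurrent. ∎

**Corollary 2.1** *Theorem 2.1 remains true if Assumption 2.3 is replaced by the following: $f$ is order-preserving and each $\mathcal{X}_j$ is a lower set.*

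*Proof:* Omit the first paragraph of the proof above, which is the only place where monotonicity of the drifts is used. ∎

**Remarks:**

1. The proof in [3] introduces the multi-step drifts $\Delta^kV_j$ and their growth rates $c_j^*$. It decomposes the drifts over level sets to establish UUB, defines slack functions $g_j^{\mathsf K}$, and estimates their Cesàro averages along $\{X^{l\mathsf K}\}$. None of these objects is needed above. The only limits we introduce are those of the $J$ monotone numerical sequences $a_j$.

2. We have not used aperiodicity, which is a standing assumption in [3]. Nor have we assumed that $\Delta V_j$ takes finitely many values, as is done before Lemma 2.4 of [3].

### 2.3 Remarks on the Least State

The following example is not part of the proof. It shows that the least state cannot be removed from the statement.

**Proposition 2.1** *There is an irreducible, aperiodic, transient chain, on a countable partially ordered set with no least state, that satisfies Assumptions 2.1–2.3 with $J=2$.*

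*Proof:* On $\mathcal{X}=\mathbb{Z}_+$ let $X^{n+1}=\max(X^n+\Lambda^n,0)$, where the i.i.d. inputs equal $1$ with probability $\frac34$ and $-1$ with probability $\frac14$. This chain is irreducible, aperiodic and transient. Order $\mathcal{X}$ by equality. Then there is no least state, and Assumption 2.3 holds for any functions $V_j$.

For $j=1,2$ let $S_j=\{4^{j+2m}:m\ge0\}$. Put $V_j=0$ on $[0,4^j]$, and

$$V_j(x)=\min\{14(x-s),\ 16s-x\}\qquad\text{for } s\le x\le16s,\quad s\in S_j .$$

Thus $V_j$ rises from $0$ with slope $14$ on $[s,2s]$ and returns to $0$ with slope $-1$ on $[2s,16s]$. Let

$$\mathcal{X}_j=[0,4^j]\cup\bigcup_{s\in S_j}[s,2s].$$

We have $\Delta V_j\le14$ everywhere. If $x\notin\mathcal{X}_j$, then $2s<x<16s$ for some $s\in S_j$, and so $\Delta V_j(x)=-\frac12$. This verifies Assumption 2.1.

Let $\mathcal{A}_{j,k}$ consist of the states at distance less than $k$ from $\mathcal{X}_j$. Assumption 2.2(i) holds because the steps have size at most one. Outside $[0,16]$, the sets $\mathcal{X}_1$ and $\mathcal{X}_2$ consist of the intervals $[4^i,2\cdot4^i]$ with $i$ odd and $i$ even, respectively. The gaps between consecutive intervals tend to infinity. Hence only finitely many states are within distance $k$ of both sets, which is Assumption 2.2(ii). ∎

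## 3 Stability Analysis of the Slotted-Aloha Protocol

The stability condition and the Lyapunov functions in this section are those of [3, Section 3], where the criterion is applied to an auxiliary system with dummy transmissions. Corollary 2.1 allows us to work with the protocol itself. Section 3.1 describes the model and Section 3.2 gives the proof.

### 3.1 Model

There are $J$ queues with lengths $Q^n=(Q^n_1,\dots,Q^n_J)$. The arrival vectors $\Lambda^n\in\mathbb{Z}_+^J$ are i.i.d. with means $\lambda_1,\dots,\lambda_J$. The attempt variables $Y^n_j$ are Bernoulli with parameter $p_j$, independent of one another and of the arrivals. A packet departs when its queue is the only non-empty queue to make an attempt:

$$Q_j^{n+1}=Q_j^n+\Lambda_j^n-D_j(Q^n,Y^n),$$

$$D_j(Q,Y)=Y_j\,\mathbb{I}\{Q_j>0\}\prod_{i\ne j}\bigl(1-Y_i\,\mathbb{I}\{Q_i>0\}\bigr). \tag{3}$$

This is a recursion of the form (1), with input $(\Lambda^n,Y^n)$. Number the queues in any order, and put $v_j=\prod_{i>j}(1-p_i)$.

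**Proposition 3.1 (cf. [3, Proposition 3.1])** *Suppose that, for $1\le j\le J$, we have $p_jv_j>0$ and*

$$\rho_j:=\frac{\lambda_j}{p_jv_j}+\sum_{i<j}\frac{\lambda_i}{v_i}<1 .$$

*Then the states reachable from the empty state form a closed, irreducible, positive recurrent class. In particular, $\{Q^n\}$ is positive recurrent if it is irreducible on $\mathbb{Z}_+^J$.* ∎

### 3.2 Positive Recurrence of the Queue Lengths

*Proof:* Since $\sum_j\lambda_j\le\rho_J<1$, a slot has no arrivals with positive probability. If $j$ is the first non-empty queue, it has a departure with probability at least $p_jv_j>0$. So the empty state $0$ is reachable from every state, and the set $\mathcal{X}$ of states reachable from $0$ is closed and irreducible. Order $\mathcal{X}$ componentwise, so that $0$ is least. We check the remaining hypotheses of Corollary 2.1.

Let $Q\preceq Q'$ and use the same input for both. If $Q_j<Q'_j$, one departure cannot reverse the order in coordinate $j$. If $Q_j=Q'_j$, then $D_j(Q,Y)\ge D_j(Q',Y)$ by (3). Hence the recursion is order-preserving.

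The sets $\mathcal{X}_j=\{Q\in\mathcal{X}:Q_j=0\}$ are lower sets. A queue loses at most one packet per slot, so Assumption 2.2 holds with $\mathcal{A}_{j,k}=\{Q\in\mathcal{X}:Q_j<k\}$.

For Assumption 2.1, take

$$V_j(Q)=\frac{Q_j}{p_jv_j}+\sum_{i<j}\frac{Q_i}{v_i}.$$

Ignoring departures gives $\Delta V_j\le\rho_j$. Now fix $Q$, and put $b_i=p_i\mathbb{I}\{Q_i>0\}$ and $u_i=\prod_{m<i}(1-b_m)$. By (3),

$$\mathsf{E}D_i\ge b_iu_iv_i=(u_i-u_{i+1})v_i. \tag{4}$$

If $Q_j>0$, then $b_j=p_j$. Since $u_1=1$, we obtain

$$\Delta V_j(Q)\le\rho_j-u_j-\sum_{i<j}(u_i-u_{i+1})=\rho_j-1<0 .$$

Thus Assumption 2.1 holds with $\eta_j=\rho_j$ and $\epsilon_j=1-\rho_j$, and Corollary 2.1 applies. ∎

**Remarks:**

1. For the protocol itself these drifts need not be non-increasing. With $J=2$ and $0<p_1,p_2<1$, we have $\Delta V_1(1,0)=\rho_1-\frac1{1-p_2}<\rho_1-1=\Delta V_1(1,1)$. This is why we use Corollary 2.1.

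2. The dominant system of [3] is obtained by deleting the indicators $\mathbb{I}\{Q_i>0\}$ with $i>j$ from (3). The proof above applies to it unchanged, with equality in (4).

## 4 Conclusion

For an irreducible order-preserving chain with a least state, the criterion of Kompalli and Mazumdar follows from two observations. The drift condition keeps the probability of each exceptional lower set bounded away from zero. Inequality (2) turns this into probability close to one, uniformly in time, for the set of states from which that lower set can be reached in $k$ steps, once $k$ is large. Monotonicity of the drifts serves only to supply the lower sets, and it can be dropped when the model already provides them, as slotted Aloha does.

## References

[1] F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics*, 24:355–360, 1953.

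[2] Z. Rosberg. A positive recurrence criterion associated with multidimensional queueing processes. *Journal of Applied Probability*, 17(3):790–801, 1980.

[3] S. C. Kompalli and R. R. Mazumdar. On a generalized Foster-Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues. arXiv:0906.0958, 2009.

[4] S. C. Kompalli and R. R. Mazumdar. A note on the stability of multiclass Markovian queueing networks. arXiv:1006.4387, 2010.

[5] S. C. Kompalli and R. R. Mazumdar. On the stability of finite queue slotted Aloha protocol. *IEEE Transactions on Information Theory*, 59, 2013.

[6] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58:497–520, 1962.

[7] H. Leahu and M. Mandjes. Stochastic monotonicity of Markovian multi-class queueing networks. arXiv:1609.01488, 2016.

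[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, third edition. Wiley, 1968.
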